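# Collapse of the Fixed Grid Least Squares Estimator in Long Logit Panels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the fixed grid least squares estimator of Bajari, Fox, Kim and Ryan (2009) when it matches the sequences of $T$ choices made by $N$ agents. Consider the logit with bounded random coefficients and bounded covariates that are i.i.d. over time. If the true support has an interior, the estimator is inconsistent for every grid once $T$ exceeds a multiple of $\log N$. If $T/\log N\to\infty$, the grid fills a box containing zero, and one true type is uniquely the most predictable, the estimator converges to an explicit point mass. No panel length and no grid give a worst-case rate better than a power of $1/\log N$. A reweighted estimator attains the minimax rate when $T$ lies between $\log N$ and a small power of $N$. For a nonnegative scalar coefficient, a fixed menu and finitely many types, we derive the exact threshold for consistency.

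## 1 Introduction

Panel data are valuable for studying heterogeneity because repeated choices reveal an agent's preferences. Bajari, Fox, Kim and Ryan (2009), hereafter BFKR, estimate a distribution of random coefficients by regressing outcomes on the outcome probabilities of a fixed grid of types. With a panel, they take the outcome to be the agent's whole sequence of choices, and their empirical application does so. They also suggest (footnote 5) that least squares need not be less efficient than likelihood. In this paper, we ask how much their estimator can gain from longer panels. We find that its worst-case rate remains logarithmic in the number of agents, and that long panels destroy its consistency.

A simple example shows what happens. Each of $N$ agents makes $T$ binary choices and picks the first option with probability $e^{\beta}/(1+e^{\beta})$. The coefficient $\beta$ has distribution $F_0$ on $[0,1]$, and the grid is $\frac1R,\frac2R,\dots,1$. Let $N$, $R$ and $T/\log N$ tend to infinity. Every agent's coefficient can then be recovered from her own history. Nevertheless, if the support of $F_0$ contains 1,
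$$\hat F\ \longrightarrow\ \text{the point mass at }\beta^*\approx0.67 .$$
The limit is the same whether $F_0$ is uniform on $[0,1]$, uniform on $[0.9,1]$ or degenerate at 1.

The reason is that least squares compares the average probability that a type gives to the observed sequences with that type's sum of squared probabilities. For type $\beta$, the sum of squares is dominated by sequences typical of type $2\beta$. For the most extreme true type, such sequences do not appear in the sample unless $N$ is exponential in $T$. The regression concludes that this type is absent.

We develop this observation in three directions.

- We prove inconsistency for every grid under general conditions, which we verify for the logit and examine for dynamic discrete choice. For the logit we also find the limit.
- We bound the best worst-case rate that the estimator can achieve in the logit over all panel lengths and grids. We then show that a quadratic program of the same size avoids the problem over a range of long panels.
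- For a nonnegative scalar coefficient and a fixed menu, we locate the transitions exactly. In that setting, even unlimited data may not help unless the grid is exponentially large in $T$.

Our results have limits. They concern panels whose length grows, and they do not question BFKR's application, which uses five periods. We obtain the exact constant for consistency only with finitely many types.

Fox, Kim, Ryan and Bajari (2011) is the published version of BFKR. Fox, Kim and Yang (2016) prove consistency and rates for fixed grid estimators. Heiss, Hetzenecker and Osterhaus (2022) study sparsity and penalization, and Kong, Osterhaus and Pen (2026) study inference. In this literature the model for one agent stays fixed as $N$ grows. The criterion is a minimum $L_2$ distance, whose loss of efficiency in fixed models is well known (Basu, Harris, Hjort and Jones 1998, Scott 2001). We know of no earlier result on its inconsistency or its limit in long panels.

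The closest work with growing $T$ concerns binomial mixtures. Vinayak, Kong, Valiant and Kakade (2019) obtain the minimax rate $(T\log N)^{-1/2}$ for maximum likelihood over a range of $T$. They also note that the moment estimator of Tian, Kong and Valiant (2017) loses its guarantee beyond $T\asymp\log N$. Lee and Kennedy (2026) treat smooth mixing densities. Our benchmarks, Theorems 4.1(i) and 4.2, carry ideas from these papers over to covariates and several coefficients. The failure of the law of large numbers that drives the collapse is that of the random energy model (Derrida 1981, Bovier, Kurkova and Löwe 2002, Ben Arous, Bogachev and Molchanov 2005). Our contribution is to determine how the constrained regression responds to it.

Section 2 describes the estimator and the models. Section 3 gives the inconsistency results, section 4 the bounds on rates, and section 5 the exact thresholds. The proofs are in the appendices.

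## 2 The Estimator

### 2.1 General Notation

Let $\mathcal B\subset\mathbb R^K$ be a compact box with nonempty interior. Agents $i=1,\dots,N$ are i.i.d. Agent $i$ has covariates $x_i$ and an independent coefficient $\beta_i\sim F_0$, where $F_0$ has support $\mathcal S\subseteq\mathcal B$. Her history over $T$ periods is $w_i$, which takes finitely many values, and
$$\Pr(w_i=w\mid x_i,\beta_i)=G_w(x_i,\beta_i).$$

Given a nonrandom grid $\beta^1,\dots,\beta^R$ in $\mathcal B$, the estimator $\hat\theta$ is any solution of
$$\min_\theta\ \frac1N\sum_{i=1}^N\sum_w\Big(1[w_i=w]-\sum_{r=1}^R\theta^rG_w(x_i,\beta^r)\Big)^2\quad\text{subject to }\ \theta^r\ge0,\ \sum_r\theta^r=1. \tag{1}$$
The distribution $\hat F$ puts mass $\hat\theta^r$ on $\beta^r$.¹ Define
$$b(\beta)=\frac1N\sum_iG_{w_i}(x_i,\beta),\qquad A(\beta,\tilde\beta)=\frac1N\sum_i\sum_wG_w(x_i,\beta)G_w(x_i,\tilde\beta).$$
Replacing an argument by a distribution means integrating over it. Thus $\hat F$ minimizes $A(F,F)-2b(F)$ over distributions $F$ on the grid.

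We measure error by the Wasserstein distance $d_W(F,\tilde F)=\sup_f\int f\,d(F-\tilde F)$, where $f$ ranges over 1-Lipschitz functions. Like the Lévy-Prokhorov metric used by BFKR, it metrizes weak convergence on $\mathcal B$. The letters $c$ and $C$ denote positive constants that may change between lines. They do not depend on $N$ or $T$, and they depend on the grid only when the grid is held fixed.

> ¹ Equation (8) of BFKR prints the product over periods outside the sum over types. That expression is not linear in $\theta$ and describes agents who redraw their types each period. We follow their section 7, where the regressors are each type's probabilities of whole sequences. As in their (8), we keep all sequences.

### 2.2 The Logit Model

In each period the agent chooses among $J$ goods and an outside good with characteristics $x_{i,0,t}=0$. The menus $(x_{i,1,t},\dots,x_{i,J,t})$ are i.i.d. over $t$ with a fixed, bounded and possibly degenerate distribution. No $\beta\ne0$ satisfies $x_{i,j,t}\cdot\beta=0$ almost surely for all $j$. The sequence $w=(j_1,\dots,j_T)$ has probability
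$$G_w(x_i,\beta)=\prod_{t=1}^T\frac{\exp(x_{i,j_t,t}\cdot\beta)}{\sum_{j=0}^J\exp(x_{i,j,t}\cdot\beta)}.$$
The function $\Lambda(\beta)=E\log\sum_{j=0}^J\exp(x_{i,j,t}\cdot\beta)$ is smooth and has a positive definite Hessian on all of $\mathbb R^K$.

### 2.3 Dynamic Programming Models

In a model like that of Rust (1987), let the state space be finite and the law of motion be known. Suppose the choice probabilities are time-invariant, positive and Lipschitz in $\beta$, and that the pairs (state, choice) form an irreducible Markov chain. We let $x_i$ be the initial state and $w_i$ the path of pairs. With a deterministic law of motion, $w_i$ is equivalent to the sequence of choices.

## 3 Inconsistency for the Distribution in Long Panels

**Assumption 3.1**

(i) $G_w(x,\tilde\beta)\le e^{CT|\beta-\tilde\beta|}G_w(x,\beta)$ for all $w,x,\beta,\tilde\beta$.

(ii) There are continuous functions $L(\beta\mid\gamma)$ and $a(\beta)$ with the following property. For each $\varepsilon>0$ there are $c,C$ such that, for all $T$ and all $\beta,\gamma\in\mathcal B$,
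$$\Pr\Big(\big|\tfrac1T\log G_{w_i}(x_i,\beta)-L(\beta\mid\gamma)\big|>\varepsilon\ \Big|\ \beta_i=\gamma\Big)+\Pr\Big(\big|\tfrac1T\log\sum_wG_w(x_i,\beta)^2-a(\beta)\big|>\varepsilon\Big)\le Ce^{-cT}.$$

Here $L(\beta\mid\gamma)$ is the log likelihood per period of $\beta$ when the true type is $\gamma$. The numbers $-L(\gamma\mid\gamma)$ and $-a(\gamma)$ are the Shannon entropy rate and the Rényi entropy rate of order two.

**Theorem 3.1** *Suppose that*

- *Assumption 3.1 holds;*
- *$a$ is not constant on $\mathcal S$;*
- *$\max_{\gamma\in\mathcal S}L(\gamma\mid\gamma)<\max_{\gamma\in\mathcal S}a(\gamma)$.*

*Then there are $c,C>0$ such that, for all $N$, all $T$ and every grid,*
$$\Pr\big(d_W(\hat F,F_0)\ge c\big)\ge1-CNe^{-cT}.$$

*In the logit, all three conditions hold whenever $\mathcal S$ has nonempty interior. In the model of section 2.3, the first condition holds. The third holds there if, for each $\gamma\in\mathcal S$, some two cycles of the chain have different geometric mean transition probabilities.*

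For the logit we can say where the mass goes. Define
$$V(\gamma)=\max_{\beta\in\mathcal B}\ \min\{L(\beta\mid\gamma),\,L(2\beta\mid\gamma)\},\qquad\text{where}\quad L(\beta\mid\gamma)=\nabla\Lambda(\gamma)\cdot\beta-\Lambda(\beta).$$
By strict concavity the maximizer $\beta^*(\gamma)$ is unique. We call a maximizer of $V$ on $\mathcal S$ a *most predictable type*.

**Theorem 3.2** *In the logit, let $0\in\mathcal B$ and $\mathcal S\neq\{0\}$. Let $N\to\infty$ and $T/\log N\to\infty$, and let the grid become dense in $\mathcal B$. Then $\hat F$ gives mass $1-o_P(1)$ to every neighborhood of the set $\{\beta^*(\gamma):\gamma\text{ is most predictable}\}$. If the most predictable type $\bar\gamma$ is unique, then*
$$d_W\big(\hat F,\delta_{\beta^*(\bar\gamma)}\big)=o_P(1).$$
*Moreover, $\beta^*(\gamma)\ne\gamma$ for every $\gamma\ne0$, and $\beta^*(\gamma)=\frac23\gamma+o(|\gamma|)$ as $\gamma\to0$.*

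A grid becomes dense if the largest distance from a point of $\mathcal B$ to the grid tends to zero.

### 3.1 Comments on the Limit

The limit depends on $F_0$ only through its support. A rare type determines the entire estimate if it is the most predictable one. The estimator also fails without any heterogeneity: if all agents share a small coefficient, it reports about two thirds of that coefficient, for any $K$, $J$ and covariate distribution. In the example of section 1, $\beta^*$ is the root of $L(\beta\mid1)=L(2\beta\mid1)$ in $(\frac12,1)$.

## 4 Asymptotic Bounds

Fix an integer $\bar s\ge0$ and a number $M>1/\mathrm{vol}(\mathcal B)$. Following BFKR, let $\mathcal F_{\bar s}$ contain the distributions on $\mathcal B$ whose densities have continuous derivatives of orders $0,\dots,\bar s$, all bounded by $M$.

**Theorem 4.1** *In the logit, there is a $c>0$ such that the following hold for all $N\ge2$ and $T\ge1$.*

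*(i) Every estimator $\tilde F$ satisfies*
$$\sup_{F_0\in\mathcal F_{\bar s}}E\,d_W(\tilde F,F_0)\ge c\big(\log N+\sqrt{T\log N}\big)^{-(\bar s+1)}.$$

*(ii) For every grid, the estimator (1) satisfies*
$$\sup_{F_0\in\mathcal F_{\bar s}}E\,d_W(\hat F,F_0)\ge c\,(\log N)^{-(\bar s+1)}.$$

The bound in (ii) does not involve $T$. By (i), no estimator can beat this logarithmic rate until $T/\log N$ is large. By Theorem 3.1, least squares is inconsistent by then.²

> ² The polynomial rate in BFKR's Theorem 4.3 assumes that the Gram matrix of the regressors has eigenvalues bounded away from zero uniformly in $R$. This cannot hold for a continuous kernel on a compact set as $R\to\infty$, because two regressors become arbitrarily close.

### 4.1 Recovering the Gain from Long Panels Using Weights

Neither the grid nor the quadratic criterion needs to be abandoned. Let
$$\bar G_w(x)=\frac1R\sum_rG_w(x,\beta^r),\qquad z^r(w,x)=\frac{G_w(x,\beta^r)}{\bar G_w(x)} .$$
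For each agent, simulate one sequence $\tilde w_i$ from $\bar G(x_i)$, independently of $w_i$ given $x_i$. Then solve
$$\min_\theta\ \frac1N\sum_i\Big[\big(\theta\cdot z(\tilde w_i,x_i)\big)^2-2\,\theta\cdot z(w_i,x_i)\Big]\quad\text{subject to }\ \theta^r\ge0,\ \sum_r\theta^r=1. \tag{2}$$
This is a simulated version of (1) with regression weights $1/\bar G_w(x_i)$. It is a convex quadratic program and requires no sum over sequences. The criterion is the least squares density ratio criterion of Kanamori, Hido and Sugiyama (2009). Another option is to maximize the likelihood on the grid, as in Train (2008).

**Theorem 4.2** *In the logit, let the grid consist of the centers of the $n^K$ congruent boxes obtained by cutting each side of $\mathcal B$ into $n=\lceil N^{1/(2K)}\rceil$ parts. Let $N\ge2$ and $\log N\le T\le N^{1/(50K^2)}$. If $\tilde F$ solves (2), or maximizes the likelihood on this grid, then*
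$$E\,d_W(\tilde F,F_0)\le C\,(T\log N)^{-1/2}$$
*uniformly over all distributions $F_0$ on $\mathcal B$.*

By Theorem 4.1(i) with $\bar s=0$, this rate is minimax. We have not optimized the upper limit on $T$. When $T$ is a small power of $N$, both alternatives converge at a polynomial rate, while (1) is inconsistent on the same grid and the same data.

## 5 Exact Thresholds with a Scalar Coefficient

Throughout this section we take the logit with $K=1$, $\mathcal B=[0,\bar\beta]$ and the same menu for all agents and periods. Let $\gamma>0$ be the largest point of $\mathcal S$. We index sample sizes and grids by $T\to\infty$ and assume
$$\frac{\log N}{T}\to\kappa\in[0,\infty].$$
The Kullback-Leibler divergence per period of type $u$ from type $\gamma$ is
$$D(u)=(u-\gamma)\Lambda'(u)-\Lambda(u)+\Lambda(\gamma).$$
Put $\kappa_*=D(2\gamma)$. Sequences typical of type $2\gamma$ begin to appear in the sample at $\kappa=\kappa_*$. Below that value the collapse is complete.

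**Theorem 5.1** *Let $0<\kappa<\kappa_*$ and let the grid become dense. Let $u\in(\gamma,2\gamma)$ solve $D(u)=\kappa$. Then $d_W(\hat F,\delta_{\beta_\kappa})=o_P(1)$, where $\beta_\kappa$ is the unique root in $(u/2,\gamma)$ of*
$$\Lambda(2\beta)-\Lambda(\beta)=\beta\Lambda'(u)-\kappa .$$

### 5.1 Finite Types

For inference, BFKR assume that the grid is the true set of types. Accordingly, fix $R\ge2$ and $0\le\beta^1<\dots<\beta^R=\gamma$, with true weights $\theta_0^r>0$. Define
$$a_{rs}=\Lambda(\beta^r+\beta^s)-\Lambda(\beta^r)-\Lambda(\beta^s),\qquad \alpha_r=\sum_{k=r}^{R-1}(a_{k,k+1}-a_{kk}),$$
$$\psi(\rho)=\Lambda((1+\rho)\gamma)-\Lambda(\gamma)-\rho\,[\Lambda(2\gamma)-\Lambda(\gamma)],\qquad \kappa_r=\inf_{1<\rho\le2}\frac{\psi(\rho)+\rho\alpha_r}{\rho-1}.$$
The function $\psi$ is strictly convex, with $\psi(0)=\psi(1)=0$ and $\psi'(1)=\kappa_*$. Also $\alpha_2>\dots>\alpha_R=0$. Hence $\kappa_2>\dots>\kappa_R=\kappa_*$.

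**Theorem 5.2** *With these finite types, the following hold for $2\le r\le R$.*

*(i) If $\kappa>\kappa_r$, then $\hat\theta^s\to\theta_0^s$ in probability for all $s\ge r$.*

*(ii) If $\kappa_*<\kappa<\kappa_r$, then with probability tending to one either $\hat\theta^s=0$ for some $s\ge r$, or $\hat\theta^s=0$ for all $s<r$.*

*(iii) If $\kappa<\kappa_*$, then $\hat\theta^R\to0$ in probability.*

*In particular, for $\kappa\notin\{\kappa_*,\kappa_2\}$, the estimator is consistent if and only if $\kappa>\kappa_2$.*

As the panel lengthens, the guarantee in (i) is lost one type at a time, starting from the bottom of the grid. The reason is that sampling error in the top weight reaches type $r$ multiplied by $e^{T\alpha_r}$.

As the grid is refined on $[0,\gamma]$, $\alpha_2$ tends to $\int_0^\gamma[\Lambda'(2\beta)-\Lambda'(\beta)]\,d\beta$. In the example of section 1 with large $R$, this gives $\kappa_2\approx0.30$, while $\kappa_*\approx0.067$. Consistency therefore ends near $T=3.3\log N$, and the collapse of Theorem 5.1 holds beyond $T\approx14.9\log N$. If one alternative has a strictly largest characteristic, the fine-grid value of $\kappa_2$ tends to $\log(J+1)$ as $\gamma\to\infty$. On the exponential scale, the estimator then needs as many agents as there are sequences.

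### 5.2 Choosing $R$

Theorem 5.2 relies on the true types lying on the grid. Approximation error is amplified too, and more agents do not remove it.

**Theorem 5.3** *Let $F_0=\theta\delta_\gamma+(1-\theta)F_1$, where $0<\theta<1$ and the support of $F_1$ lies in $[0,\gamma)$. Let $\kappa=\infty$ and let the grid become dense. Suppose the distance $d$ from $\gamma$ to the grid satisfies $\log(1/d)=o(T)$. Then, for every $\varepsilon\in(0,\gamma/2)$,*
$$\Pr\big(\hat F\text{ gives no mass to }[\varepsilon,\gamma-\varepsilon]\big)\to1 .$$
*If $\log R=o(T)$, the condition on $d$ holds for Lebesgue almost every $\gamma$.*

## 6 Conclusion

We have shown that longer panels cannot give the fixed grid least squares estimator a better than logarithmic worst-case rate in the logit. Under the conditions of Theorem 3.2 with a unique most predictable type, they reduce the estimate to a point mass. The difficulty comes from weighting all sequences equally when their probabilities differ exponentially. Over the range in Theorem 4.2, weighting by the average grid probability keeps the quadratic program and attains the minimax rate. The exact threshold for consistency with a continuous distribution and a growing grid remains open.

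## A Proof of Inconsistency

We use three facts throughout. First, $A$ is a Gram kernel with nonnegative values. Second, by Assumption 3.1(i), $T^{-1}\log b$ and $T^{-1}\log A$ are Lipschitz with a constant free of $N$ and $T$. Third, the first-order conditions of (1) give a number $\lambda$ such that
$$b(\beta)-A(\beta,\hat F)\le\lambda\ \text{ on the grid, with equality on the support of }\hat F. \tag{3}$$

**Lemma A.1** *Under Assumption 3.1, $L(\beta\mid\gamma)\le L(\gamma\mid\gamma)$. For each $\varepsilon>0$, with probability at least $1-CNe^{-cT}$, all $\beta\in\mathcal B$ satisfy*
$$\tfrac1N\max_ie^{T(L(\beta\mid\beta_i)-\varepsilon)}\le b(\beta)\le\max_ie^{T(L(\beta\mid\beta_i)+\varepsilon)},\qquad\big|\tfrac1T\log A(\beta,\beta)-a(\beta)\big|\le\varepsilon .$$

**Proof.** Under type $\gamma$, the likelihood ratio of $\beta$ to $\gamma$ exceeds $e^{T\varepsilon}$ with probability at most $e^{-T\varepsilon}$. Together with Assumption 3.1(ii), this gives the first claim. For the second, apply Assumption 3.1(ii) with $\varepsilon/2$ to every agent and every point of a fine finite net of $\mathcal B$. Extend to all of $\mathcal B$ by (i) and uniform continuity, and then average over agents. ∎

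The next lemma locates the mass of $\hat F$.

**Lemma A.2** *Let Assumption 3.1(i) hold, let $T\to\infty$ and let the grid become dense. Let $\ell$ and $a$ be continuous on $\mathcal B$, and put $\varphi=\min\{\ell,2\ell-a\}$ and $v=\max\varphi$. Suppose that*

*(a) for each $\beta$, $\ T^{-1}\log b(\beta)\le\ell(\beta)+o_P(1)$ and $T^{-1}\log A(\beta,\beta)=a(\beta)+o_P(1)$;*

*(b) for each $\eta>0$ there is a $\beta^\circ\in\mathcal B$ with $\ell(\beta^\circ)>v-\eta$, $\ 2\ell(\beta^\circ)-a(\beta^\circ)>v$ and $T^{-1}\log b(\beta^\circ)=\ell(\beta^\circ)+o_P(1)$.*

*Then $\hat F$ gives mass $1-o_P(1)$ to every neighborhood of the set of maximizers of $\varphi$.*

**Proof.** By the Lipschitz property, (a) holds uniformly in $\beta$. All the statements below hold with probability tending to one.

Fix $\eta$, take $\beta^\circ$ from (b), and let $\beta^\bullet$ be the grid point nearest to it. The normalized logarithms of $b$ and $A$ have the same limits at $\beta^\bullet$ as at $\beta^\circ$. Since $\varphi(\beta^\circ)\le v<2\ell(\beta^\circ)-a(\beta^\circ)$, we have $\ell(\beta^\circ)\le v$ and hence $a(\beta^\circ)<\ell(\beta^\circ)$. The point mass at $\beta^\bullet$ therefore makes $A-2b$ negative. So $A(\hat F,\hat F)\le2b(\hat F)$, or equivalently
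$$A(\hat F,\hat F)\le4b(\hat F)-A(\hat F,\hat F).$$

Fix $\varepsilon>0$. Partition $\mathcal B$ into finitely many cells, and let $\ell_k,a_k$ be the values of $\ell,a$ at one point of cell $k$. Take the cells so small that, within cell $k$,
$$|a-a_k|\le\varepsilon,\qquad b\le e^{T(\ell_k+\varepsilon)},\qquad A(\cdot,\cdot)\ge e^{T(a_k-\varepsilon)}.$$
Let $p_k$ be the mass of cell $k$ under $\hat F$. Dropping the nonnegative cross-cell terms of $A$ gives
$$A(\hat F,\hat F)\le\sum_k\big[4p_ke^{T(\ell_k+\varepsilon)}-p_k^2e^{T(a_k-\varepsilon)}\big]\le4\sum_k\min\big\{e^{T(\ell_k+\varepsilon)},e^{T(2\ell_k-a_k+3\varepsilon)}\big\}\le Ce^{T(v+3\varepsilon)}. \tag{4}$$
Also $p_k^2e^{T(a_k-\varepsilon)}\le A(\hat F,\hat F)$. For $\varepsilon<\eta/6$, the mass of $\{a>v+\eta\}$ thus tends to zero.

Reduce $\varepsilon$ so that $a(\beta^\circ)+v+3\varepsilon<2\ell(\beta^\circ)$. The Cauchy-Schwarz inequality and (4) then give $A(\beta^\bullet,\hat F)\le b(\beta^\bullet)/2$. By (3), every support point $\beta$ of $\hat F$ has $b(\beta)\ge\lambda\ge b(\beta^\bullet)/2$, and so $\ell(\beta)\ge v-\eta$.

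All but a vanishing mass therefore lies in $\{\ell\ge v-\eta,\ a\le v+\eta\}$, where $\varphi\ge v-3\eta$. The claim follows because $\eta$ is arbitrary and $\varphi$ is continuous on a compact set. ∎

### A.1 Proof of Theorem 3.1

Let $\bar a=\max_{\mathcal S}a$. Choose $\varepsilon>0$ so that $\min_{\mathcal S}a$ and $\max_{\mathcal S}L(\gamma\mid\gamma)$ are both below $\bar a-6\varepsilon$. On the event of Lemma A.1, $b\le e^{T(\bar a-5\varepsilon)}$ everywhere.

Let $O_1$ be a ball centered at a maximizer of $a$ on $\mathcal S$, small enough that $A\ge e^{T(\bar a-2\varepsilon)}$ on $O_1\times O_1$ on this event. Let $O_2$ be a ball centered at a minimizer, on which $a<\bar a-6\varepsilon$. Both balls are taken within $\mathcal B$ and are fixed.

If the grid misses $O_2$, then $\hat F(O_2)=0$. If it contains some $\beta\in O_2$, comparison with the point mass at $\beta$ gives
$$\hat F(O_1)^2e^{T(\bar a-2\varepsilon)}\le A(\hat F,\hat F)\le2b(\hat F)+A(\beta,\beta)\le3e^{T(\bar a-5\varepsilon)}.$$
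In either case, one of the two balls has mass at most $2e^{-T\varepsilon}$. The tent function on that ball is 1-Lipschitz and has a positive integral under $F_0$. Hence $d_W(\hat F,F_0)\ge c$ for large $T$. Enlarging $C$ covers the remaining $T$.

*The logit.* Assumption 3.1(i) follows from bounded covariates. Both logarithms in (ii) are sums of $T$ bounded i.i.d. terms, so Hoeffding's inequality applies. The limit $L$ is the one in section 3, and
$$a(\beta)=\Lambda(2\beta)-2\Lambda(\beta),\qquad 2L(\beta\mid\gamma)-a(\beta)=L(2\beta\mid\gamma). \tag{5}$$
By strict convexity of $\Lambda$, the function $a$ is strictly increasing along rays from zero. It is therefore not constant on a set with an interior.

Write $g_j$ for the one-period choice probabilities of a type $\gamma\ne0$. They are not almost surely equal, so Jensen's inequality gives
$$L(\gamma\mid\gamma)=E\sum_jg_j\log g_j<E\log\sum_jg_j^2=a(\gamma).$$
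Also $L(\gamma\mid\gamma)>L(0\mid\gamma)=L(0\mid0)$. The maximum of $L(\gamma\mid\gamma)$ on $\mathcal S$ is thus attained at some $\gamma\ne0$, which gives the third condition.

*The dynamic model.* Assumption 3.1(i) is immediate. Let $\Pi_\beta$ be the transition matrix of the pairs. By the Perron-Frobenius theorem, $a(\beta)$ is the log spectral radius of the entrywise square of $\Pi_\beta$. The limit $L(\beta\mid\gamma)$ is the stationary mean of $\log\Pi_\beta$ under $\Pi_\gamma$. Both are continuous.

For fixed $(\beta,\gamma)$, deviations of the sample mean from $L(\beta\mid\gamma)$ have exponentially small probability (Dembo and Zeitouni 1998, section 3.1). Moving $\beta$ or $\gamma$ by $\delta$ changes the normalized logarithms by at most $C\delta$, and probabilities by a factor of at most $e^{CT\delta}$. Compactness then makes the bounds uniform.

Finally, raise the nonzero entries of $\Pi_\gamma$ to the power $\rho$. The log spectral radius is convex and analytic in $\rho$. It vanishes at $\rho=1$ with slope $L(\gamma\mid\gamma)$, and it equals $a(\gamma)$ at $\rho=2$. So $L(\gamma\mid\gamma)<a(\gamma)$ unless it is affine. Its slopes at $\pm\infty$ are the largest and smallest means of $\log\Pi_\gamma$ around a cycle, and these differ under the stated condition. ∎

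### A.2 Proof of Theorem 3.2

We apply Lemma A.2 with $\ell(\beta)=\max_{\gamma\in\mathcal S}L(\beta\mid\gamma)$. The sampled types become dense in $\mathcal S$, and $\log N=o(T)$. Lemma A.1 therefore gives (a), with $T^{-1}\log b=\ell+o_P(1)$ at every point. By (5),
$$\varphi(\beta)=\max_{\gamma\in\mathcal S}\min\{L(\beta\mid\gamma),L(2\beta\mid\gamma)\}.$$
The maximizers of $\varphi$ are thus the points $\beta^*(\gamma)$ with $\gamma$ most predictable.

Let $\gamma\ne0$. The function $L(\cdot\mid\gamma)$ is strictly concave with its maximum at $\gamma$, and the segment from $0$ to $\gamma$ lies in $\mathcal B$. The minimum of $L(t\gamma\mid\gamma)$ and $L(2t\gamma\mid\gamma)$ rises when $t$ moves up from $\frac12$, and also when $t$ moves down from 1. So $\beta^*(\gamma)$ is neither $\gamma/2$ nor $\gamma$. Further, $V(\gamma)\ge L(\gamma/2\mid\gamma)>L(0\mid\gamma)=V(0)$, so a most predictable type is nonzero.

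Take such a type $\gamma$, and obtain $\beta^\circ$ by moving $\beta^*(\gamma)$ slightly toward $\gamma/2$. Then
$$2\ell(\beta^\circ)-a(\beta^\circ)\ge L(2\beta^\circ\mid\gamma)>L(2\beta^*(\gamma)\mid\gamma)\ge v,$$
and $\ell(\beta^\circ)>v-\eta$ by continuity. This verifies (b).

It remains to expand $\beta^*(\gamma)$. On bounded sets, $L(\gamma\mid\gamma)-L(\beta\mid\gamma)$ is comparable to $|\beta-\gamma|^2$, so $\beta^*(\gamma)=O(|\gamma|)$. For $\beta=O(|\gamma|)$ this difference equals $\frac12\|\beta-\gamma\|^2+O(|\gamma|^3)$, where $\|\beta\|^2=\beta\cdot\nabla^2\Lambda(0)\beta$.

At $\beta=\frac23\gamma$, both $\|\beta-\gamma\|^2$ and $\|2\beta-\gamma\|^2$ equal $\frac19\|\gamma\|^2$. At $\beta^*(\gamma)$, both are therefore at most $\frac19\|\gamma\|^2+O(|\gamma|^3)$. The identity
$$\tfrac23\|\beta-\gamma\|^2+\tfrac13\|2\beta-\gamma\|^2=2\|\beta-\tfrac23\gamma\|^2+\tfrac19\|\gamma\|^2$$
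now gives $\|\beta^*(\gamma)-\frac23\gamma\|^2=O(|\gamma|^3)$. ∎

## B Proof of the Asymptotic Bounds

Let $P_F$ be the law of $(x_i,w_i)$ under $F$, so that $\|P_F-P_{\tilde F}\|_1=E_x\sum_w|G_w(x,F)-G_w(x,\tilde F)|$. The following lemma plays the role of Proposition 4.2 in Vinayak et al. (2019).

**Lemma B.1** *In the logit, for all $F,\tilde F$ on $\mathcal B$ and $1\le\Omega\le cT$,*
$$d_W(F,\tilde F)\le\frac C\Omega+C\Omega^K\Big(e^{C\Omega^2/T}\|P_F-P_{\tilde F}\|_1+(e/4)^T\Big).$$

**Proof.** Let $Z_t$ be the characteristics of the good chosen in period $t$. Given $\beta$, the $Z_t$ are i.i.d. and bounded, with mean $\mu(\beta)=\nabla\Lambda(\beta)$. For $|\omega|\le\Omega$ we have $|\omega\cdot Z_t|\le m:=C\Omega$, and $m\le T/4$ if $c$ is small. Define the statistic
$$h_\omega=\frac1{T!}\int_0^\infty e^{-u}\prod_{t=1}^T(u+\mathrm i\,\omega\cdot Z_t)\,du .$$
Its mean given $\beta$ is $\sum_{k=0}^T(\mathrm i\,\omega\cdot\mu(\beta))^k/k!$. This differs from $e^{\mathrm i\omega\cdot\mu(\beta)}$ by at most $m^{T+1}/(T+1)!\le(e/4)^T$.

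Each factor of the product has modulus at most $T/e$ when $u\le T/4$, and at most $u+2m^2/T$ when $u\ge T/4$. Since $T!\ge(T/e)^T$, we get $|h_\omega|\le1+e^{2m^2/T}$. Hence
$$\Big|\int e^{\mathrm i\omega\cdot\mu}\,d(F-\tilde F)\Big|\le2e^{2m^2/T}\|P_F-P_{\tilde F}\|_1+2(e/4)^T. \tag{6}$$

Let $f$ be 1-Lipschitz and vanish somewhere on $\mathcal B$. The map $\mu$ is bi-Lipschitz on $\mathcal B$. So $f\circ\mu^{-1}$ extends to a $C$-Lipschitz function, bounded by $C$, that is periodic with respect to a fixed cube. By Jackson's theorem (Timan 1963), the extension is uniformly within $C/\Omega$ of a trigonometric polynomial with frequencies $|\omega|\le\Omega$. That polynomial has at most $C\Omega^K$ coefficients, each bounded by $C$. Apply (6) to each term. ∎

### B.1 Proof of Theorem 4.1

(i) Rescale the first coordinate of $\beta$ to $u\in[-1,1]$. For an integer $m>2\bar s+3$, define
$$h(\cos t)=\sin^{2\bar s+2}(t)\sin(mt),\qquad t\in[0,\pi].$$
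Each derivative in $u$ lowers the power of $\sin t$ by at most two, so $|h^{(k)}|\le Cm^k$ for $k\le\bar s+1$. Also $\int h^2\,du\ge c$. For continuous $\phi$,
$$\int_{-1}^1h\phi\,du=\frac12\int_{-\pi}^{\pi}\sin^{2\bar s+3}(t)\sin(mt)\,\phi(\cos t)\,dt. \tag{7}$$
The factor multiplying $\phi(\cos t)$ is a sum of at most $C$ exponentials $e^{\mathrm ikt}$ with bounded coefficients and $|k|\ge m-2\bar s-3$. In particular, $\int h\,du=0$.

For small $c$, the densities $(1\pm cm^{-\bar s}h)/\mathrm{vol}(\mathcal B)$ therefore define two members $F_\pm$ of $\mathcal F_{\bar s}$. Testing against $h/(Cm)$ gives $d_W(F_+,F_-)\ge cm^{-\bar s-1}$.

Fix $x$ and the other coordinates of $\beta$, and let $\phi_w(u)=G_w(x,\beta)$. Let $|\mathrm{Im}\,t|\le\eta\le\eta_0$, with $\eta_0$ a small constant. Then all utilities have imaginary parts of size at most $C\eta$. Each logit denominator therefore has modulus at least $\cos(C\eta)$ times the sum of the moduli of its terms. So $\phi_w(\cos t)$ is analytic in this strip, and
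$$\sum_w|\phi_w(\cos t)|\le\cos(C\eta)^{-T}\le e^{CT\eta^2}.$$
In (7), shift the contour for each $e^{\mathrm ikt}$ to $\mathrm{Im}\,t=\eta\,\mathrm{sign}(k)$. Summing over $w$ and averaging over the remaining variables gives
$$\|P_{F_+}-P_{F_-}\|_1\le Ce^{CT\eta^2-m\eta}.$$

Take $\eta=\eta_0\min\{1,\sqrt{(\log N)/T}\}$ and $m=\lceil C_1(\log N+\sqrt{T\log N})\rceil$. Then $T\eta^2\le\eta_0^2\log N$ and $m\eta\ge C_1\eta_0\log N$, so the bound is at most $1/N$ for large $C_1$. The two laws of the full sample are then within $\frac12$ in total variation. By Le Cam's two-point argument (Tsybakov 2009, chapter 2), every estimator has risk at least $d_W(F_+,F_-)/8$ under one of them.

(ii) If $T\ge C_2\log N$ with $C_2$ large, Theorem 3.1 applied to the uniform distribution bounds the risk below by a constant. Otherwise apply (i). ∎

### B.2 Proof of Theorem 4.2

We first show that both estimators satisfy
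$$E\|P_{\tilde F}-P_{F_0}\|_1\le CN^{-1/(8K)}. \tag{8}$$
Let $F_1$ move the mass of $F_0$ in each box to its center. Write $G_0$, $G_1$ and $G_\theta$ for the sequence probabilities under $F_0$, $F_1$ and weights $\theta$. Since $T\le n$, Assumption 3.1(i) gives $|G_0-G_1|\le C(T/n)G_1$. Note also that $R\le C\sqrt N$.

*The weighted estimator.* At least $(n/T)^K$ grid points lie within $C/T$ of any given grid point, so $z^r\le CT^K$. Up to a constant, the criterion (2) has expectation
$$\chi(\theta)=E_x\sum_w(G_\theta-G_0)^2/\bar G.$$
The coefficients of (2) are $R^2+R$ sample means of variables bounded by $CT^{2K}$. By Hoeffding's inequality and a union bound, the largest deviation of (2) from its expectation on the simplex has mean at most $CT^{2K}\sqrt{(\log N)/N}$.

At $F_1$ we have $\chi\le CT^{K+2}/n^2$. Both terms are at most $CN^{-1/(4K)}$, so the same bound holds for $E\chi(\tilde\theta)$. Since $\sum_w\bar G=1$, the Cauchy-Schwarz inequality gives $\|P_{\tilde F}-P_{F_0}\|_1^2\le\chi(\tilde\theta)$. This proves (8).

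*The likelihood estimator.* We use the standard argument for convex models (van de Geer 2000). Write $\tilde G=G_{\tilde\theta}$. The first-order condition says that the sample mean of $G_1/\tilde G$ is at most one. By Jensen's inequality, the sample mean of $2\tilde G/(\tilde G+G_1)$ is at least one.

The functions $2G_\theta/(G_\theta+G_1)$ are a fixed bounded monotone transformation of members of a linear space of dimension at most $R$. The largest deviation of their sample means from their expectations therefore has mean at most $C\sqrt{R/N}$ (van der Vaart and Wellner 1996, sections 2.6 and 2.14). Replacing $P_{F_0}$ by $P_{F_1}$ in these expectations costs $CT/n$. Finally,
$$1-E_x\sum_w\frac{2\tilde GG_1}{\tilde G+G_1}=\frac12E_x\sum_w\frac{(\tilde G-G_1)^2}{\tilde G+G_1}\ge\frac14\|P_{\tilde F}-P_{F_1}\|_1^2 .$$
Thus $E\|P_{\tilde F}-P_{F_1}\|_1^2\le C(\sqrt{R/N}+T/n)\le CN^{-1/(4K)}$, and (8) follows.

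Now apply Lemma B.1 with $\Omega=c_1\sqrt{T\log N}\le c_1T$. The claim is trivial if $\Omega<1$. Choose $c_1\le1$ so small that the lemma applies and $e^{C\Omega^2/T}\le N^{1/(20K)}$. We have $\Omega^{K+1}\le T^{2K}\le N^{1/(25K)}$, and $T^{2K}(e/4)^T$ is bounded. Since $\frac1{20}+\frac1{25}<\frac18$, inequality (8) gives $E\,d_W(\tilde F,F_0)\le C/\Omega$. ∎

## C Proof of the Exact Thresholds

With a fixed menu, $G_w(\beta)=\exp(\beta S(w)-T\Lambda(\beta))$, where $S(w)$ is the sum of the chosen characteristics. Hence
$$A(\beta,\tilde\beta)=e^{T[\Lambda(\beta+\tilde\beta)-\Lambda(\beta)-\Lambda(\tilde\beta)]},\qquad E\,G_{w_i}(\beta)^\rho\le e^{T[\Lambda(\gamma+\rho\beta)-\Lambda(\gamma)-\rho\Lambda(\beta)]}\quad(\rho>0). \tag{9}$$
The inequality holds because the conditional moment is nondecreasing in the agent's type and equals the right side at type $\gamma$. The exponent of $A$ is nondecreasing in each argument, strictly so when the other argument is positive. Its mixed partial derivative is strictly positive.

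We use three classical results (Petrov 1995, Dembo and Zeitouni 1998).

- *Cramér's theorem.* Consider the mean of $T$ bounded, nondegenerate i.i.d. variables with cumulant generating function $\Gamma$. For $\rho>0$, it exceeds $\Gamma'(\rho)+o(1)$ with probability $e^{-T[\rho\Gamma'(\rho)-\Gamma(\rho)+o(1)]}$.
- *The von Bahr-Esseen inequality.* For independent centered $Y_i$ and $1\le\rho\le2$, $\ E|\sum Y_i|^\rho\le2\sum E|Y_i|^\rho$.
- *The Kolmogorov-Rogozin inequality.* Let $Y_1,\dots,Y_N$ be i.i.d., and suppose that no interval of length $h$ has probability above $1-q$. Then $\sum Y_i$ falls in any given interval of length $H\ge h$ with probability at most $CH/(h\sqrt{Nq})$.

### C.1 Proof of Theorem 5.1

Define $\ell(\beta)=\beta\Lambda'(u)-\Lambda(\beta)-\kappa$ for $\beta\ge u-\gamma$, and $\ell(\beta)=\ell(u-\gamma)$ for smaller $\beta$. We verify the conditions of Lemma A.2.

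For $\beta\ge u-\gamma$, take $\rho=(u-\gamma)/\beta\le1$. Subadditivity of $t^\rho$, (9) and $D(u)=\kappa$ give
$$E\,b(\beta)^\rho\le N^{1-\rho}e^{T[\Lambda(u)-\Lambda(\gamma)-\rho\Lambda(\beta)]}=e^{T[\rho\ell(\beta)+o(1)]}.$$
For smaller $\beta$, $\ E\,b(\beta)\le A(u-\gamma,\gamma)=e^{T\ell(u-\gamma)}$. Markov's inequality gives (a).

For a matching lower bound, fix $\tilde u\in(\gamma,u)$. By Cramér's theorem, type $\gamma$ has $S\ge T\Lambda'(\tilde u)$ with probability $e^{-T[D(\tilde u)+o(1)]}$, and $D(\tilde u)<\kappa$. Types within $\delta$ of $\gamma$ have positive mass, and their probability is smaller by a factor of at most $e^{CT\delta}$. Taking $\delta$ small, some agent has $S\ge T\Lambda'(\tilde u)$ with probability tending to one. Then
$$b(\beta)\ge N^{-1}e^{T[\beta\Lambda'(\tilde u)-\Lambda(\beta)]}.$$
Letting $\tilde u\uparrow u$ gives $T^{-1}\log b(\beta)=\ell(\beta)+o_P(1)$ for $\beta\ge u-\gamma$.

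Note that $u-\gamma<u/2<\gamma$. The function $\ell$ is nondecreasing on $[0,\gamma]$ and strictly increasing on $[u-\gamma,\gamma]$. For $\beta\ge u/2$, the function $2\ell-a=2\beta\Lambda'(u)-\Lambda(2\beta)-2\kappa$ is strictly decreasing. By strict convexity,
$$(\ell-a)(u/2)=(\gamma-u/2)\Lambda'(u)-[\Lambda(\gamma)-\Lambda(u/2)]>0,$$
$$(\ell-a)(\gamma)=(2\gamma-u)\Lambda'(u)-[\Lambda(2\gamma)-\Lambda(u)]<0 .$$
So $\ell$ and $2\ell-a$ cross exactly once in $(u/2,\gamma)$, at $\beta_\kappa$, and this point is the unique maximizer of $\varphi$. Points slightly to its left satisfy (b). ∎

### C.2 Proof of Theorem 5.2

Write $A_{sl}=e^{Ta_{sl}}$ and $\xi_s=b(\beta^s)-E\,b(\beta^s)$.

*Part (iii).* For $0<\rho<1$, (9) gives $E[b(\gamma)/A_{RR}]^\rho\le N^{1-\rho}e^{T\psi(\rho)}$. Since $\kappa<\psi'(1)$, this tends to zero for $\rho$ near one. For $s<R$, $\ E\,b(\beta^s)\le A_{sR}=o(A_{RR})$. Comparison with the point mass at $\beta^1$ gives
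$$(\hat\theta^R)^2A_{RR}\le A(\hat F,\hat F)\le2b(\hat F)+A_{11}=o_P(A_{RR}).$$

For parts (i) and (ii) we proceed in four steps.

*Step 1: pooling the low types.* Let $G^s$ be the vector of sequence probabilities of type $s$. For a distribution $\pi$ on $\{1,\dots,r-1\}$, let $G^\pi$ and $\xi_\pi$ be the $\pi$-averages of the $G^k$ and $\xi_k$. Let $t(\pi)$ minimize the criterion in (1), with no constraints, over fitted values $G^\pi+\sum_{s\ge r}t_s(G^s-G^\pi)$.

The Gram matrix $\tilde A$ of the regressors $G^s-G^\pi$ has entries $A_{sl}(1+O(e^{-cT}))$. The normal equations are
$$\sum_{l\ge r}\tilde A_{sl}\,(t_l(\pi)-\theta_0^l)=\xi_s-\xi_\pi+O(A_{s,r-1}),\qquad s\ge r. \tag{10}$$
The last term accounts for the difference between $\pi$ and the true distribution of the low types. All our estimates are uniform in $\pi$.

Now take $\pi$ proportional to $(\hat\theta^1,\dots,\hat\theta^{r-1})$, or arbitrary if these all vanish. Then $(\hat\theta^s)_{s\ge r}$ minimizes the same criterion over the simplex $\{t\ge0,\ \sum t_s\le1\}$. Step 2 shows that $\tilde A$ is nonsingular. So $(\hat\theta^s)_{s\ge r}=t(\pi)$ whenever either vector is interior to the simplex.

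*Step 2: the inverse of $\tilde A$.* For $s<\tilde s$ and $l<\tilde l$ we have $a_{sl}+a_{\tilde s\tilde l}>a_{s\tilde l}+a_{\tilde sl}$. In every minor of $\tilde A$, the term that matches rows and columns in increasing order therefore dominates the others exponentially. By Cramer's rule,
$$(\tilde A^{-1})_{sl}=(-1)^{s+l}e^{Tm_{sl}}(1+O(e^{-cT})),\qquad m_{sl}=m_{ls}=\sum_{k=s}^{l-1}a_{k,k+1}-\sum_{k=s}^la_{kk}\quad(s\le l).$$
Thus $m_{sR}=\alpha_s-a_{RR}$, and
$$m_{s,l+1}-m_{sl}=-\int_{\beta^l}^{\beta^{l+1}}\big[\Lambda'(\beta+\tilde\beta)-\Lambda'(\beta)\big]\,d\beta, \tag{11}$$
where $\tilde\beta=\beta^{l+1}$ if $l\ge s$, and $\tilde\beta=\beta^l$ if $l<s$. In both cases $\beta^{r-1}<\tilde\beta\le\gamma$.

*Step 3: the leading term.* By (11), both $m_{sl}$ and $m_{sl}+a_{l,r-1}$ decrease in $l\ge r$. Using the symmetry of $m$,
$$m_{sl}+a_{l,r-1}\le m_{rs}+a_{r,r-1}\le a_{r,r-1}-a_{rr}<0.$$
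The last term of (10) therefore contributes $O(e^{-cT})$ to $t(\pi)$.

Fix $\rho\in(1,2]$ and put $\hat\kappa=(\log N)/T$. The von Bahr-Esseen inequality and (9) give $\xi_l=O_P(e^{Tn_l})$, where
$$n_l=\frac{\Lambda(\gamma+\rho\beta^l)-\Lambda(\gamma)-(\rho-1)\hat\kappa}{\rho}-\Lambda(\beta^l).$$
The increment $n_{l+1}-n_l=\int_{\beta^l}^{\beta^{l+1}}[\Lambda'(\gamma+\rho\beta)-\Lambda'(\beta)]\,d\beta$ is positive. Comparison with (11) shows that $m_{sl}+n_l$ is also strictly increasing in $l$. Its value at $l=R$ is
$$e_s(\rho)=\alpha_s+\frac{\psi(\rho)-(\rho-1)\hat\kappa}{\rho}.$$
Solving (10) gives
$$t_s(\pi)-\theta_0^s=(-1)^{R-s}e^{T\alpha_s}\frac{\xi_R}{A_{RR}}+O_P\big(e^{T(e_s(\rho)-c)}\big)+O(e^{-cT}), \tag{12}$$
and the first term is $O_P(e^{Te_s(\rho)})$.

If $\kappa>\kappa_r$, some $\rho$ gives $e_s(\rho)\le e_r(\rho)\le-c$ for all $s\ge r$ and large $T$. Then $t(\pi)$ converges to $(\theta_0^s)_{s\ge r}$, which is interior to the simplex. This proves (i).

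*Step 4: a lower bound on $\xi_R$.* Let $\kappa_*<\kappa<\kappa_r$. The function $I(\rho)=\rho\psi'(\rho)-\psi(\rho)$ is strictly increasing for $\rho>0$, and $I(1)=\kappa_*$. Let $\rho$ be the largest number in $(1,2]$ with $I(\rho)\le\kappa$. Fix $\tilde\rho\in(1,\rho)$, and put
$$Y_i=G_{w_i}(\gamma)/A_{RR},\qquad h=e^{T\psi'(\tilde\rho)}.$$

Under type $\gamma$, $\log Y_i$ is a sum of $T$ i.i.d. terms with cumulant generating function $\psi$. Cramér's theorem gives $\Pr(Y_i>2h)\ge e^{-T[I(\tilde\rho)+o(1)]}$. Also $\Pr(Y_i\le h)\to1$, because $EY_i\le1$. No interval of length $h$ meets both $[0,h]$ and $(2h,\infty)$, so we may take $q=e^{-T[I(\tilde\rho)+o(1)]}$.

Apply the Kolmogorov-Rogozin inequality with $H=he^{T[(\kappa-I(\tilde\rho))/2-\varepsilon]}$ and small $\varepsilon>0$. With probability tending to one,
$$|\xi_R|/A_{RR}\ge\exp\Big(T\big[\psi'(\tilde\rho)-\tfrac12(I(\tilde\rho)+\kappa)-2\varepsilon\big]\Big).$$
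Either $\rho=2$ or $I(\rho)=\kappa$. In both cases
$$\psi'(\rho)-\tfrac12(I(\rho)+\kappa)=\frac{\psi(\rho)-(\rho-1)\kappa}{\rho}.$$
Let $\tilde\rho\uparrow\rho$ and $\varepsilon\downarrow0$. The first term of (12) for $s=r$ then has absolute value at least $e^{T(e_r(\rho)-o_P(1))}$. The limit of $e_r(\rho)$ is positive because $\kappa<\kappa_r$. Hence $\inf_\pi|t_r(\pi)|\to\infty$ in probability. By Step 1, $(\hat\theta^s)_{s\ge r}$ lies on the boundary of the simplex, which is (ii). ∎

### C.3 Proof of Theorem 5.3

Write $\tau=e^{-cT}$, where $c$ is small and may depend on $\varepsilon$. Put
$$\Phi(\beta)=A(\beta,\hat F)/A(\beta,\gamma).$$
The empirical distribution of sequences is within $O_P(N^{-1/2})$ of its mean in Euclidean norm. Hence $\sup_\beta|b(\beta)-A(\beta,F_0)|=O_P(N^{-1/2})$, while $A\ge(J+1)^{-T}$.

Since $\kappa=\infty$, with probability tending to one we have $b(\beta)/A(\beta,\gamma)=\theta+O(\tau)$ uniformly over $\beta\ge\varepsilon/4$. On this event, (3) becomes
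$$\Phi(\beta)\ge\theta-\frac{\lambda}{A(\beta,\gamma)}+O(\tau)\quad\text{at grid points }\beta\ge\varepsilon/4, \tag{13}$$
with equality at support points. By (9), the derivative of $\log A(\beta,\gamma)$ in $\beta$ is at least a constant times $T$.

Suppose that $\hat F$ has a support point $\beta_1\in[\varepsilon,\gamma-\varepsilon]$. Pick grid points $\beta_0\in[\varepsilon/4,\varepsilon/2]$ and $\beta_2\in[\beta_1+\varepsilon/8,\beta_1+\varepsilon/4]$.

The ratio $A(\beta,\tilde\beta)/A(\beta,\gamma)$ is at most one if $\tilde\beta\le\gamma$, and it increases in $\beta$ otherwise. So $\Phi(\beta_0)\le1+\Phi(\beta_1)$, and (3) gives
$$\lambda\ge-A(\beta_0,\gamma)\Phi(\beta_0)\ge-\tau A(\beta_1,\gamma)(1+\Phi(\beta_1)).$$
Equality in (13) at $\beta_1$ now gives $\Phi(\beta_1)\le\theta+O(\tau)$ and $|\lambda|=O(A(\beta_1,\gamma))$. At $\beta_2$, (13) then gives $\Phi(\beta_2)\ge\theta-O(\tau)$.

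It follows that $\hat F$ has a support point $\beta_3\ge\gamma-\varepsilon/2$, since otherwise $\Phi(\beta_2)$ would be exponentially small. Using equality in (13) at $\beta_3$, we have shown that
$$\Phi(\beta_1)\le\theta+O(\tau),\qquad\Phi(\beta_2)\ge\theta-O(\tau),\qquad\Phi(\beta_3)\le\theta+O(\tau), \tag{14}$$
where $\beta_1<\beta_2<\beta_3$ are separated by at least $\varepsilon/8$.

We show that $\Phi$ is too convex for (14) to hold. Use the coordinate $y=\Lambda'(\beta+\gamma)$. A grid point $\gamma+\Delta$ contributes to $\Phi$ a nonnegative multiple of $e^f$, where $f=T[\Lambda(\beta+\gamma+\Delta)-\Lambda(\beta+\gamma)]$. We have
$$\frac{df}{dy}=T\,\frac{\Lambda'(\beta+\gamma+\Delta)-\Lambda'(\beta+\gamma)}{\Lambda''(\beta+\gamma)}=T\Delta+T\Delta^2\zeta(\beta,\Delta)$$
for a smooth function $\zeta$. The first expression gives $|f'|\ge cT|\Delta|$, and the second gives $|f''|\le CT\Delta^2$. Since $|\Delta|\ge d$, for large $T$ we have $(e^f)''=(f'^2+f'')e^f\ge d^2e^f$. Therefore $\Phi''\ge d^2\Phi$ as a function of $y$.

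Convexity and (14) imply that $\Phi\ge\theta-O(\tau)$ between $\beta_1$ and $\beta_3$. So $\Phi''\ge d^2\theta/2$ there, and $\Phi(\beta_2)\le\theta+O(\tau)-cd^2$. This contradicts (14), because $d^2/\tau\to\infty$.

For the last claim, the set of $\gamma$ with $d<1/(RT^2)$ has Lebesgue measure at most $2/T^2$. By the Borel-Cantelli lemma, almost every $\gamma$ has $d\ge1/(RT^2)$ for all large $T$. ∎

## References

[1] Bajari, P., J. T. Fox, K. Kim and S. P. Ryan (2009), "A Simple Nonparametric Estimator for the Distribution of Random Coefficients," NBER Working Paper 15210.

[2] Basu, A., I. R. Harris, N. L. Hjort and M. C. Jones (1998), "Robust and Efficient Estimation by Minimising a Density Power Divergence," *Biometrika*, 85, 549–559.

[3] Ben Arous, G., L. V. Bogachev and S. A. Molchanov (2005), "Limit Theorems for Sums of Random Exponentials," *Probability Theory and Related Fields*, 132, 579–612.

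[4] Bovier, A., I. Kurkova and M. Löwe (2002), "Fluctuations of the Free Energy in the REM and the p-Spin SK Models," *Annals of Probability*, 30, 605–651.

[5] Dembo, A. and O. Zeitouni (1998), *Large Deviations Techniques and Applications*, 2nd edition, Springer.

[6] Derrida, B. (1981), "Random-Energy Model: An Exactly Solvable Model of Disordered Systems," *Physical Review B*, 24, 2613–2626.

[7] Fox, J. T., K. Kim, S. P. Ryan and P. Bajari (2011), "A Simple Estimator for the Distribution of Random Coefficients," *Quantitative Economics*, 2, 381–418.

[8] Fox, J. T., K. Kim and C. Yang (2016), "A Simple Nonparametric Approach to Estimating the Distribution of Random Coefficients in Structural Models," *Journal of Econometrics*, 195, 236–254.

[9] Heiss, F., S. Hetzenecker and M. Osterhaus (2022), "Nonparametric Estimation of the Random Coefficients Model: An Elastic Net Approach," *Journal of Econometrics*, 229, 299–321.

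[10] Kanamori, T., S. Hido and M. Sugiyama (2009), "A Least-Squares Approach to Direct Importance Estimation," *Journal of Machine Learning Research*, 10, 1391–1445.

[11] Kong, L., M. Osterhaus and M. Pen (2026), "From Dense Grids to Valid Inference: Accounting for Regularization Bias in Nonparametric Random Coefficient Models," arXiv:2607.25416.

[12] Lee, J. and E. H. Kennedy (2026), "Minimax Rates for Learning Smooth Populations of Parameters," arXiv:2610.04135.

[13] Petrov, V. V. (1995), *Limit Theorems of Probability Theory*, Oxford University Press.

[14] Rust, J. (1987), "Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher," *Econometrica*, 55, 999–1033.

[15] Scott, D. W. (2001), "Parametric Statistical Modeling by Minimum Integrated Square Error," *Technometrics*, 43, 274–285.

[16] Tian, K., W. Kong and G. Valiant (2017), "Learning Populations of Parameters," *Advances in Neural Information Processing Systems*, 30.

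[17] Timan, A. F. (1963), *Theory of Approximation of Functions of a Real Variable*, Macmillan.

[18] Train, K. (2008), "EM Algorithms for Nonparametric Estimation of Mixing Distributions," *Journal of Choice Modelling*, 1, 40–69.

[19] Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

[20] van de Geer, S. (2000), *Empirical Processes in M-Estimation*, Cambridge University Press.

[21] van der Vaart, A. W. and J. A. Wellner (1996), *Weak Convergence and Empirical Processes*, Springer.

[22] Vinayak, R. K., W. Kong, G. Valiant and S. M. Kakade (2019), "Maximum Likelihood Estimation for Learning Populations of Parameters," *International Conference on Machine Learning*, arXiv:1902.04553.
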